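# How Much Imbalance Is Infinite? A Sharp Sample Size for Infinitely Imbalanced Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Owen (2007) showed that when a rare class is held fixed and the common class grows without bound, the slope of a logistic regression tends to an exponential tilt that depends on the rare cases only through their mean. We determine how large the common class must be for this to happen. First we give a finite sample error bound with explicit constants. It holds in every dimension, and its only tail requirement is that the tilted distribution have a covariance matrix. Then, for a family that includes all log-concave distributions, we give a necessary and sufficient condition for the limit to hold when the dimension, the distribution and the rare sample all vary. With $d$ Gaussian predictors and up to $n$ rare cases of bounded spread at Mahalanobis distance $s$, the limit takes hold at $(n+d)e^{s^2/2+ys}$ common cases with $y\to\infty$. The exponent $s^2/2$ is half of the one suggested by the known central limit theorem.

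**Keywords:** classification, exponential tilting, importance sampling, log-concave distributions, rare events

## 1. Introduction

In fraud detection, drug screening and similar problems, a few cases with $Y=1$ are compared to a great many with $Y=0$. Let there be $n$ rare cases with average predictor $\bar x\in\mathbb R^d$, and $N$ common cases with predictor distribution $F_0$. Owen (2007) proved that as $N\to\infty$ the logistic regression slope $\hat\beta$ approaches the solution $\beta_*$ of

$$\bar x=\frac{\int x\,e^{x'\beta_*}\,dF_0(x)}{\int e^{x'\beta_*}\,dF_0(x)}.\tag{1}$$

That theorem holds everything except $N$ fixed. It cannot tell us whether a particular $N$ is large enough, or how the answer depends on $n$, $d$ and $\bar x$. We take up those questions here.

Let $w(x)\propto e^{x'\beta_*}$ be the density, relative to $F_0$, of the tilted distribution $F_*$ in (1). Let $Z$ be $X$ standardized under $F_*$. Our first result (Theorem 8) bounds the truncated mean squared error of the infinitely imbalanced approximation, for slope and intercept together, by an explicit multiple of

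$$E_*\min\Big\{1,\frac{(n+1+\|Z\|^2)\,w(X)}{N}\Big\}+\frac1N\sum_{i=1}^n w(x_i).\tag{2}$$

Owen's theorem follows by dominated convergence.

Our main result (Theorem 11) is an exact criterion. Suppose that $F_0$ is log-concave and that the standardized length of $\beta_*$ stays away from zero. Then the limit holds for all rare samples with at most $n$ points and a given spread if and only if

$$\frac{(n+d)\,w(X)}{N}\to0\quad\text{in probability for }X\sim F_*\tag{3}$$

and the spread obeys an explicit bound. No other relation among $n$, $d$, $\bar x$ and $N$ is assumed.

If $F_0=N(\mu_0,\Sigma_0)$ and $s^2=(\bar x-\mu_0)'\Sigma_0^{-1}(\bar x-\mu_0)$, then (3) becomes

$$\frac1s\Big(\log\frac{N}{n+d}-\frac{s^2}{2}\Big)\to\infty.\tag{4}$$

Section 2 evaluates (3) in three examples. Section 3 sets up notation, states Owen's theorem and our conditions, and proves some lemmas. Section 4 proves the two theorems. Section 5 applies them to a high dimensional Gaussian problem, and Section 6 discusses their meaning and limits.

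Two papers are closest to this one. Glasserman and Li (2021) prove almost sure convergence when the common cases are a random sample, for a large family of losses, under an exponential moment condition. Goldman and Zhang (2022) prove that $\sqrt N(\hat\beta-\beta_*)$ is asymptotically normal, and use the variance to gauge the required $N$. Both keep $d$, $n$, $F_0$ and the rare cases fixed, and neither proves a finite sample bound or a necessary condition on $N$. Other aspects of the imbalanced limit are treated by Fithian and Hastie (2013), Sei (2014) and Wang (2020). High dimensional logistic regression is studied by Candès and Sur (2020) and Chardon et al. (2024), among others, but they do not address the approximation (1).

We borrow several ideas. Chatterjee and Diaconis (2018) showed, by truncating weights, that importance sampling needs about as many draws as a typical value of $w$. Criterion (3) is of that type, with the additional factor $n+d$. Our one-sided treatment of the likelihood is in the spirit of the small ball method of Mendelson (2015). Lemma 6 gains a factor $d$ over the Chernoff bound for random convex hulls used by Dyer et al. (1992). Related hull estimates are in Hayakawa et al. (2023) and Pafis (2026). The device of stepping orthogonally to constraints already handled is familiar from Lovett and Meka (2015).

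## 2. Numerical Examples

The numbers in this section come from closed form expressions, not from simulation.

First let $F_0$ be Gaussian. Under $F_*$ we have $\log w(X)\sim N(s^2/2,s^2)$, which gives (4). The limiting covariance of Goldman and Zhang (2022) is $E_*[wZZ']$ in standardized units, and its trace is $(d+s^2)e^{s^2}$. Table 1 compares these scales. For large $s$ the variance is driven by points so extreme that a sample of adequate size is unlikely to contain any of them.

| $s$ | $d\,e^{s^2/2}$ | $d\,e^{s^2/2+2s}$ | $(d+s^2)e^{s^2}$ |
|---|---|---|---|
| 2 | $7.4\times10^{2}$ | $4.0\times10^{4}$ | $5.7\times10^{3}$ |
| 4 | $3.0\times10^{5}$ | $8.9\times10^{8}$ | $1.0\times10^{9}$ |
| 6 | $6.6\times10^{9}$ | $1.1\times10^{15}$ | $5.9\times10^{17}$ |
| 8 | $7.9\times10^{15}$ | $7.0\times10^{22}$ | $1.0\times10^{30}$ |

Table 1: Sample size scales for Gaussian $F_0$ with $d=100$. The columns give the median and the 97.7th percentile of $w(X)d$ under $F_*$, and the trace of the limiting covariance.

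Next let $F_0$ be uniform on $[0,1]^d$, with $\bar x=(1-\varepsilon,1/2,\dots,1/2)$ and $\varepsilon\to0$. Only the first coordinate is tilted, and $\varepsilon w(X)$ is asymptotically $U(0,1)$ under $F_*$. So (3) says that $N\varepsilon/(n+d)\to\infty$.

Finally let $F_0$ be the standard exponential distribution, which violates Owen's tail condition. Take $n=d=1$ and $\bar x\to\infty$. Under $F_*$ the ratio $X/\bar x$ is standard exponential and $\log w(X)=(\bar x-1)X/\bar x-\log\bar x$. So (3) says that $(\log N)/\bar x\to\infty$. The Kullback–Leibler divergence $D=E_*\log w$ is about $\bar x$, and hence no fixed power of $e^D$ is enough. A general criterion has to involve the distribution of $\log w$ and not just its mean.

## 3. Notation

The rare cases are fixed points $x_1,\dots,x_n\in\mathbb R^d$ with average $\bar x$. The common cases $X_1,\dots,X_N$ are independent draws from $F_0$. Following Owen we center at $\bar x$, so that the log likelihood is

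$$\ell(\alpha,\beta)=n\alpha-\sum_{i=1}^n\log\big(1+e^{\alpha+(x_i-\bar x)'\beta}\big)-\sum_{j=1}^N\log\big(1+e^{\alpha+(X_j-\bar x)'\beta}\big).\tag{5}$$

Its *population version* has $N\int\cdot\,dF_0$ in place of the sum over $j$.

**Standing assumption.** There are $\beta_*\in\mathbb R^d$ and $D\in\mathbb R$ such that, with $w(x)=e^{D+(x-\bar x)'\beta_*}$, the measure $dF_*=w\,dF_0$ is a probability distribution with mean $\bar x$ and finite nonsingular covariance $\Sigma_*$.

We write $E_*$ and $P_*$ for a single draw from $F_*$, and $E$ and $P$ for the sample from $F_0$. Put

$$Z=\Sigma_*^{-1/2}(X-\bar x),\qquad \tilde Z=(1,Z')',\qquad b=\Sigma_*^{1/2}\beta_*,\qquad s=\|b\|.$$

Write $b=s\omega$ for a unit vector $\omega$, and put

$$T=\omega'Z,\qquad Q=\|Z\|^2/d,\qquad M=Ne^{-D},\qquad W=w(X)/N=e^{sT}/M.$$

A subscript $j$ means evaluation at $X_j$, and $\tilde z_i$ is $\tilde Z$ evaluated at $x_i$. The components of $\tilde Z$ are orthonormal in $L^2(F_*)$. For a scalar or vector function $\varphi$ we will often use

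$$E\sum_jW_j\varphi_j=E_*\varphi,\qquad E\Big\|\sum_jW_j\varphi_j-E_*\varphi\Big\|^2\le E_*\big[W\|\varphi\|^2\big].\tag{6}$$

We measure departures from the limit by $\theta=(a,u)$, where

$$a=\alpha-\log(n/M),\qquad u=\Sigma_*^{1/2}(\beta-\beta_*).$$

Thus $\|\theta\|^2$ is the mean squared error of the linear predictor under $F_*$. Up to an additive constant, $-\ell/n$ equals $R=R_0+R_1$, where

$$R_0(\theta)=-a+\frac1n\sum_{j}\log\big(1+nW_je^{\theta'\tilde Z_j}\big),\qquad R_1(\theta)=\frac1n\sum_{i}\log\Big(1+\frac{n\,w(x_i)}{N}e^{\theta'\tilde z_i}\Big)\ge0.\tag{7}$$

The maximum likelihood estimate (MLE) $\hat\theta=(\hat a,\hat u)$ minimizes $R$. If there is no unique minimizer we set $\|\hat\theta\|=\|\hat u\|=\infty$. Finally, $\sigma(t)=e^t/(1+e^t)$.

### 3.1 Owen's Result

We say that $F_0$ *surrounds* $\bar x$ if there are $\varepsilon,\delta>0$ with $F_0\{x:(x-\bar x)'v>\varepsilon\}>\delta$ for every unit vector $v$.

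**Theorem 1** (Owen, 2007, Theorem 8) *Fix $x_1,\dots,x_n$. Let $F_0$ surround $\bar x$, and let $\int e^{x'\beta}(1+\|x\|)\,dF_0(x)$ be finite for every $\beta$. If $\hat\beta$ maximizes the population version of (5), then the right side of (1), evaluated at $\hat\beta$, tends to $\bar x$ as $N\to\infty$.*

These hypotheses imply our standing assumption. The function $\beta\mapsto\int e^{(x-\bar x)'\beta}dF_0(x)$ is smooth and at least $\delta e^{\varepsilon\|\beta\|}$, so it has a minimizer, which solves (1). The resulting $F_*$ has all moments and lies in no hyperplane.

### 3.2 Overlap and Regularity Conditions

We quantify overlap by

$$\kappa=\min_{\|\theta\|=1}E_*|\theta'\tilde Z|.$$

By compactness $0<\kappa\le1$, so this is not an extra assumption. Theorem 8 needs nothing more. For the converse we use the following condition.

**Definition 2** *The pair $(F_0,\bar x)$ is $K$-regular if $E_*e^{|v'Z|/K}\le2$ for every unit vector $v$, and if under $F_*$ the projection of $Z$ on each subspace of dimension $1,\dots,5$ has a density bounded by $K$.*

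**Lemma 3** *There is an absolute constant $K$ with this property. If $F_0$ has a log-concave density and $\bar x$ is interior to its support, then the standing assumption holds and $(F_0,\bar x)$ is $K$-regular.*

**Proof:** We use three standard facts (Lovász and Vempala, 2007, Section 5). Marginals of log-concave densities are log-concave. A log-concave variable $Y$ with $EY^2=1$ has $P(|Y|>t)\le e^{1-t}$. A log-concave density on $\mathbb R^k$ with mean zero and identity covariance is bounded by a constant depending only on $k$.

The function $\int e^{(x-\bar x)'\beta}dF_0(x)$ equals 1 at $\beta=0$ and is lower semicontinuous by Fatou's lemma. It tends to infinity with $\|\beta\|$ because $F_0$ surrounds $\bar x$. So it has a minimizer $\beta_*$. The tilt $F_*$ is log-concave and therefore has exponential tails. Hence the function is finite and smooth near $\beta_*$, and its gradient vanishes there, giving (1). The three facts applied to $Z$ give regularity. $\square$

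### 3.3 Technical Lemmas

**Lemma 4** *For $y>0$, $t\in\mathbb R$ and $q=y/(1+y)$,*

$$\max\{qt,-y\}\le\log\frac{1+ye^t}{1+y}\le q(e^t-1).\tag{8}$$

*If $y\le1$ then also*

$$\log\frac{1+ye^t}{1+y}\ge qt+\frac y4\cdot\frac{t^2}{2+|t|}.\tag{9}$$

**Proof:** Convexity in $t$ and the inequality $\log(1+x)\le x$ give (8). For $y\le1$ the second derivative in $t$ is $ye^t/(1+ye^t)^2\ge ye^{-|t|}/4$. Integrate twice, and use $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$, which is the inequality $e^{-x}\ge(2-x)/(2+x)$. $\square$

In the next two lemmas, $c,c_1,c_2$ and $C$ are positive constants depending only on $K$.

**Lemma 5** *A $K$-regular pair has the following properties.*

*(a) $E_*(e^{v'Z}-1-v'Z)\le K^2\|v\|^2$ whenever $\|v\|\le1/K$.*

*(b) $\kappa\ge c$, and $P_*(v'Z\ge c_1)\ge c_1$ for every unit vector $v$.*

*(c) $E_*Q^2\le C$, and $E_*\|\Pi Z\|^{-4}\le C/k^2$ for every orthogonal projection $\Pi$ of rank $k\ge5$.*

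*(d) If $p=P_*(T\le t)$ then $E_*[T;T\le t]\le-\min(p,1-p)^2/(2K)$.*

*(e) If $0=u_0,u_1,\dots,u_k$ have mutually orthogonal increments and $\|u_k\|\le c_2$, then $E_*\exp(2\max_lu_l'Z)\le2$.*

**Proof:** For (a), the power series gives $e^{xy}-1-xy\le x^2(e^{|y|}-1)$ when $0\le x\le1$. Take $x=K\|v\|$ and $y=v'Z/x$.

For unit $v$ we have $E_*(v'Z)^4\le48K^4$. This bounds $E_*Q^2$, and it bounds $E_*(\theta'\tilde Z)^4$ for unit $\theta$. Hölder's inequality $1\le(E_*|\theta'\tilde Z|)^2E_*(\theta'\tilde Z)^4$ then gives $\kappa\ge c$. The rest of (b) follows from

$$\kappa/2\le E_*(v'Z)_+\le\kappa/4+P_*(v'Z\ge\kappa/4)^{1/2}.$$

For $k=5$ the bound in (c) holds because $\|y\|^{-4}$ is locally integrable on $\mathbb R^5$. For larger $k$, choose $\lfloor k/5\rfloor$ orthogonal five dimensional subspaces in the range of $\Pi$. Then apply convexity of $x^{-2}$ to the average of the squared lengths of the projections of $Z$ on them.

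For (d), note that $T$ has density at most $K$. An event of probability $q$ on which $T$ has one sign therefore contributes at least $q^2/(2K)$ to $E_*|T|$. Use the event $T\le t$ if $t<0$. If $t\ge0$, use $T>t$ together with $E_*T=0$.

For (e), let $\|Y\|_\psi=\inf\{x>0:E_*e^{|Y|/x}\le2\}$, so that $\|v'Z\|_\psi\le K\|v\|$. Let $\varepsilon=\|u_k\|$, and let $\mathcal P(\eta)$ be the largest number of the $u_l$ that are pairwise more than $\eta$ apart. The chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) states that

$$\big\|\max_l|u_l'Z|\big\|_\psi\le C\int_0^\varepsilon\log(1+\mathcal P(\eta))\,d\eta.$$

Orthogonality gives $\|u_l-u_i\|^2=\|u_l\|^2-\|u_i\|^2$ for $i<l$. So $\mathcal P(\eta)\le1+\varepsilon^2/\eta^2$, and the right side is at most $C\varepsilon$. Take $c_2=1/(2C)$. $\square$

**Lemma 6** *For a $K$-regular pair, with probability at least $1-CM/d$ there is a vector $v$ such that $v'Z_j<0$ for all $j$. On that event the rare sample consisting of the single point $\bar x$ has no MLE.*

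**Proof:** The second claim holds because $R$ decreases strictly as $u$ moves in the direction $v$. For the first, the probability that some $b'Z_j\ge0$ is at most $E\sum_je^{b'Z_j}=M$. So we may assume $d\ge10$.

We construct $v$ in steps, starting from $u_0=0$. Let $\Pi_l$ project on the orthogonal complement of the $l$ points picked so far. Call state $l$ *active* if $\|u_l\|\le c_2$ and $l\le d/2$. The construction fails if it reaches an inactive state. At an active state it succeeds if $(b+u_l)'Z_j<0$ for all $j$. Otherwise it picks the smallest $j$ with $t=(b+u_l)'Z_j\ge0$ and sets

$$u_{l+1}=u_l-(1+t)\frac{\Pi_lZ_j}{\|\Pi_lZ_j\|^2},\qquad\Gamma_j=\frac{(1+t)^2}{\|\Pi_lZ_j\|^2}+\frac1d.$$

If $\Pi_lZ_j=0$, it fails and we put $\Gamma_j=\infty$. If $j$ is never picked we put $\Gamma_j=0$.

After $j$ is picked, $(b+u_{l+1})'Z_j=-1$. All later increments are orthogonal to $Z_j$, so $j$ is not picked again. The increments are also orthogonal to each other. Failure therefore implies $\sum_j\Gamma_j\ge\min(c_2^2,1/2)$.

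Now run the construction with point $j$ deleted. Let $u_l^{(j)}$ be its active states, and let $\Pi^{(j)}$ be the projection at the last of them, which has rank at least $d/2$. These are independent of $Z_j$. The two runs agree up to and including the state at which $j$ is picked. Since $(1+t)^2\le2e^t$ for $t\ge0$,

$$\Gamma_j\le2e^{b'Z_j}\exp\big(\max_lZ_j'u_l^{(j)}\big)\big(\|\Pi^{(j)}Z_j\|^{-2}+1/d\big).$$

Condition on the other points and use $e^{b'Z}dF_0=e^{-D}dF_*$. The Cauchy–Schwarz inequality and Lemma 5(c,e) give $E\Gamma_j\le Ce^{-D}/d$. Markov's inequality finishes the proof. $\square$

## 4. Main Results

### 4.1 A Finite Sample Bound

This subsection uses only the standing assumption. Define

$$\rho=E_*\min\{1,(n+\|\tilde Z\|^2)W\},\qquad\tau=R_1(0)\le\frac1N\sum_{i}w(x_i).\tag{10}$$

The variable $B=(n+\|\tilde Z\|^2)/(n+d)$ has $E_*B\le3/2$, and $\min(1,By)^2\le(1+B)\min(1,y)$ for $y\ge0$. So by Cauchy–Schwarz,

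$$\rho\le2\big(E_*\min\{1,(n+d)W\}\big)^{1/2}.\tag{11}$$

Let $I$ be the indicator that $(n+\|\tilde Z\|^2)W\le1$. Put

$$H=\sum_j(1-I_j)W_j,\qquad g=\sum_j\frac{I_jW_j\tilde Z_j}{1+nW_j}-E_*\tilde Z,\qquad U=\sup_{\|\theta\|=1}\Big|\sum_jI_jW_j|\theta'\tilde Z_j|-E_*|\theta'\tilde Z|\Big|.$$

Also let $h(\theta)=\min(\|\theta\|,\|\theta\|^2)$ and $\lambda=\kappa^2/112$.

**Lemma 7** *We have $EH\le\rho$, $E\|g\|^2\le\rho$ and $EU^2\le17\rho$. On the event $G=\{U\le\kappa/2,\ \|g\|\le\lambda\}$ there is a unique MLE, and for all $\theta$,*

$$R_0(\theta)-R_0(0)\ge\lambda h(\theta)-H-\frac{\|g\|^2}{4\lambda}.\tag{12}$$

**Proof:** Write $\rho=\rho_1+\rho_2+\rho_3$, where $\rho_1=E_*(1-I)$, $\rho_2=E_*[InW]$ and $\rho_3=E_*[IW\|\tilde Z\|^2]$. By (6), $EH=\rho_1$.

Next, $Eg=-E_*[\zeta\tilde Z]$ with $\zeta=1-I/(1+nW)\in[0,1]$. Bessel's inequality gives $\|Eg\|^2\le E_*\zeta^2\le\rho_1+\rho_2$, and (6) gives $E\|g-Eg\|^2\le\rho_3$.

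For unit $\theta$, the mean of the sum in $U$ is within $\sqrt{\rho_1}$ of $E_*|\theta'\tilde Z|$, by Cauchy–Schwarz. It remains to bound the $L^2$ norm of the supremum of the centered sum. Symmetrization with independent random signs $\epsilon_j$ costs a factor 2 (van der Vaart and Wellner, 1996, Lemma 2.3.1). Removing the inner absolute values by the contraction principle costs another factor 2 (Ledoux and Talagrand, 1991, Theorem 4.12). So that norm is at most

$$4\Big(E\Big\|\sum_j\epsilon_jI_jW_j\tilde Z_j\Big\|^2\Big)^{1/2}=4\sqrt{\rho_3}.$$

Hence $EU^2\le(\sqrt{\rho_1}+4\sqrt{\rho_3})^2\le17\rho$.

Now let $t_j=\theta'\tilde Z_j$. Apply Lemma 4 with $y=nW_j$, using (9) when $I_j=1$ and the lower bound $-y$ when $I_j=0$. Since $\theta'E_*\tilde Z=a$, we get

$$R_0(\theta)-R_0(0)\ge-H+g'\theta+\frac14\sum_j\frac{I_jW_jt_j^2}{2+|t_j|}.$$

On $G$ we have $\sum_jI_jW_j\le3/2$ and $S:=\sum_jI_jW_j|t_j|\ge\kappa\|\theta\|/2$. By Cauchy–Schwarz,

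$$\sum_j\frac{I_jW_jt_j^2}{2+|t_j|}\ge\frac{S^2}{3+S}\ge\frac{\kappa^2\|\theta\|^2}{12+2\|\theta\|}\ge8\lambda h(\theta).$$

Also $\|g\|\|\theta\|\le\lambda h(\theta)+\|g\|^2/(4\lambda)$. This follows by completing the square if $\|\theta\|\le1$, and from $\|g\|\le\lambda$ otherwise. This proves (12).

By (12), $R\ge R_0$ tends to infinity with $\|\theta\|$. It is strictly convex because $S>0$ for every $\theta\ne0$, so that the $\tilde Z_j$ span $\mathbb R^{d+1}$. Thus $R$ has a unique minimizer. $\square$

**Theorem 8** *Under the standing assumption, for all $n$, $N$, $d$ and $x_1,\dots,x_n$,*

$$E\min\{1,\|\hat\theta\|^2\}\le\frac{16000\,\rho}{\kappa^4}+\frac{112\,\tau}{\kappa^2}.$$

**Proof:** On $G$ we have $R_0(\hat\theta)\le R(\hat\theta)\le R(0)=R_0(0)+\tau$. So (12) gives

$$\min\{1,\|\hat\theta\|^2\}\le h(\hat\theta)\le\frac{\tau+H}{\lambda}+\frac{\|g\|^2}{4\lambda^2}.$$

Markov's inequality gives $P(G^c)\le68\rho/\kappa^2+\rho/\lambda^2$. The expectation is therefore at most $(112\tau+180\rho)/\kappa^2+15680\rho/\kappa^4$. $\square$

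When only $N$ varies, $\rho\to0$ by dominated convergence and $\tau=O(1/N)$. Under Owen's hypotheses the same proof applies to the population version of (5), with $H$, $g$ and $U$ now nonrandom. It gives $\hat\beta\to\beta_*$, and hence Theorem 1. If $E_*[w\|\tilde Z\|^2]<\infty$ then the bound is $O(1/N)$, the order found in the central limit theorem of Goldman and Zhang (2022).

### 4.2 The Exact Criterion

We now consider a sequence of problems in which $N$, $n$, $d$, $F_0$ and $\bar x$ may all change. We suppress the index. **Throughout this subsection each pair $(F_0,\bar x)$ is $K$-regular and has $s\ge s_0$, for fixed $K$ and $s_0>0$.** The constants $c$ and $C$ do not depend on the index, or on the tuning parameters $\mu$, $\gamma$ and $L$ below.

The first lemma shows that the factor $d$ in (3) is needed even when there is only one rare case.

**Lemma 9** *If the fit to the one-point sample $\{\bar x\}$ has $\|\hat u\|\to0$ in probability, then $Wd\to0$ in $P_*$ probability.*

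**Proof:** Suppose not. Along a subsequence, $P_*(Wd>\delta)\ge\delta$ for some $\delta>0$. The MLE exists with probability tending to one, so Lemma 6 gives $d/M\le C_0$ eventually, for a constant $C_0$. Passing to a further subsequence, either $d$ is constant or $d\to\infty$.

*Case 1: $d$ is constant.* Let $t_j=(b+\hat u)'Z_j$. The score equation for the slope gives $\sum_jt_j\sigma(\hat\alpha+t_j)=0$. The ratio $\sigma(\alpha+t)/\sigma(\alpha)$ lies between 1 and $e^t$, so $t\sigma(\alpha+t)\le\sigma(\alpha)te^t$ for all $t$. Hence $\sum_jt_je^{t_j}\ge0$. Dividing by $Ms$,

$$\sum_jW_je^{\hat u'Z_j}(T_j+\hat u'Z_j/s)\ge0.$$

When $\|\hat u\|\le1/(2Kd)$, this sum differs from $A=\sum_jW_jT_j$ by at most

$$\|\hat u\|\sum_jW_j\big(\|Z_j\|^2+\|Z_j\|/s_0\big)e^{\|Z_j\|/(2Kd)}.$$

Regularity and convexity give $E_*e^{\|Z\|/(Kd)}\le2$, so the last sum has bounded mean. Therefore $A\ge-o_P(1)$.

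Let $B=\{T>0,\ Wd>\delta\}$. This set has the form $\{T>t\}$, and $\min(c_1,\delta)\le P_*(B)\le1-c_1$. So $E_*[T;B^c]\le-c$ by Lemma 5(d). Because $w$ increases with $T$, we have $F_0(B)\le P_*(B)\le1-c_1$. Also $NF_0(B)=E_*[1/W;B]\le d/\delta$. The probability that no sample point falls in $B$ is therefore

$$(1-F_0(B))^N\ge e^{-d/(c_1\delta)}.$$

Given that event, the points are independent draws from $F_0(\cdot\mid B^c)$. Then $A$ has mean at most $-c$. Its variance is at most $E_*[WT^2;B^c]/c_1\le C$, since $Wd\le\max(C_0,\delta)$ on $B^c$. By Cantelli's inequality, $P(A\le-c/2)$ stays away from zero. This contradicts $A\ge-o_P(1)$.

*Case 2: $d\to\infty$.* Let $f(v)=\sum_jW_je^{v'Z_j}$. Fix $L\ge\max(C_0,\delta)$, and put $p_L=P_*(Wd\le L)$. Then $p_L\ge P_*(T\le0)\ge c_1$. We first show that

$$\inf_vf(v)\ge p_L-o_P(1).\tag{13}$$

Let $J=\{j:W_jd\le L\}$ and $S=\sum_{j\in J}W_j$. By (6), $S=p_L+o_P(1)$ and $E\|\sum_{j\in J}W_jZ_j\|^2\le1+L$. For $0<q<1$, concavity of the logarithm gives

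$$\log(1+y)\ge q\log\frac yq+(1-q)\log\frac1{1-q}\ge q\log\frac yq+q(1-q).$$

Apply this to the terms $j\in J$ of $R_0$ with $q=W_j/S\le L/(Sd)$, and drop the other logarithms in $R$. The result is

$$R(\hat\theta)\ge1+\log S+\frac1S\,\hat u'\sum_{j\in J}W_jZ_j-\frac{L}{Sd}=1+\log p_L-o_P(1).$$

On the other hand, $R(\hat\theta)\le R(a,v)\le-a+e^a(f(v)+1/M)$ for all $a$ and $v$. Minimizing over $a$ gives $R(\hat\theta)\le1+\log(f(v)+1/M)$. Since $M\to\infty$, (13) follows.

We contradict (13) by moving away from the points of large weight. Let $\chi$ be the indicator of $Wd>\delta$, and put

$$V=\frac1d\sum_j\big(\chi_jZ_j-E\chi_jZ_j\big),\qquad V_j=V-\frac{\chi_jZ_j}{d},\qquad\eta^2=E\sum_j\frac{\chi_j\|Z_j\|^2}{d^2}=E_*\frac{\chi Q}{Wd}\le\frac1\delta.$$

Then $V_j$ is independent of $Z_j$. Also $E\|V\|^2\le\eta^2$, and so $E\max_j\|V_j\|^2\le4\eta^2$.

Fix $0\le\mu\le1/(2K)$ and $\gamma>0$. Put $v=\mu\omega-\gamma V$, $v_j=\mu\omega-\gamma V_j$ and $\xi=e^{-\gamma\chi Q}$. Then

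$$f(v)=\sum_jW_j\xi_je^{v_j'Z_j}.$$

Let $\mathcal E_j$ be the event $\gamma\|V_j\|\le1/(2K)$, and let $\mathcal E=\bigcap_j\mathcal E_j$. Then $P(\mathcal E^c)\le16K^2\gamma^2\eta^2$. For nonrandom $y$ with $\|y\|\le1/K$, Lemma 5(a) and $0\le\xi\le1$ give

$$0\le E_*[\xi e^{y'Z}]\le E_*\xi+y'E_*[\xi Z]+K^2\|y\|^2.$$

In the $j$th term of $E[f(v);\mathcal E]$, enlarge $\mathcal E$ to $\mathcal E_j$, condition on $V_j$, and use this inequality with $y=v_j$. Its right side is at most

$$E_*\xi+\mu E_*[\xi T]+2K^2\mu^2+\gamma\|V_j\|\,\|E_*[\xi Z]\|+2K^2\gamma^2\|V_j\|^2.$$

This expression is nonnegative everywhere, by the case $y=\mu\omega$, so we may drop the restriction to $\mathcal E_j$ when taking expectations. Meanwhile (13) gives $E[f(v);\mathcal E]\ge p_L-P(\mathcal E^c)-o(1)$. Combining the two bounds,

$$p_L\le E_*\xi+\mu E_*[\xi T]+2K^2\mu^2+2\gamma\eta\|E_*[\xi Z]\|+24K^2\gamma^2\eta^2+o(1).\tag{14}$$

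By Lemma 5(c), $E_*Q^2$ and $E_*Q^{-2}$ are bounded. Passing to a subsequence, either $s$ is bounded or $s\to\infty$.

Suppose $s$ is bounded. Then $Wd\le C_0e^{sT}$ is tight under $P_*$, so $\liminf p_L\to1$ as $L\to\infty$. We have

$$\|E_*[\xi Z]\|=\|E_*[(1-\xi)Z]\|\le C\gamma,\qquad E_*\xi\le1-\gamma E_*[\chi Q]+C\gamma^2,$$

and $E_*[\chi Q]\ge(E_*\chi)^2/E_*Q^{-1}\ge c$. With $\mu=0$, (14) yields $1\le1-c\gamma+C\gamma^2$. This is false for small $\gamma$.

Suppose $s\to\infty$. The density of $\log(Wd)$ under $P_*$ is at most $K/s$, so $P_*(\delta<Wd\le L)\to0$ for every $L$. It follows that $p_L=E_*(1-\chi)+o(1)$. It also follows that the bounded variable $\chi/(Wd)$ tends to zero in $P_*$ probability, and so $\eta\to0$. Since $c_1-o(1)\le P_*(\chi=0)\le1-\delta$, Lemma 5(d) gives $E_*[(1-\chi)T]\le-c$. Finally, $\xi-(1-\chi)=\chi e^{-\gamma Q}\le1/(\gamma Q)$ has $L^2(F_*)$ norm at most $C/\gamma$. Now (14) yields

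$$0\le-c\mu+2K^2\mu^2+C/\gamma.$$

This is false if we take $\mu$ small and then $\gamma$ large. $\square$

The next lemma measures the effect on $R_0$ of a small change in the length of the slope. For a rare sample of size $m$, we use $m$ in place of $n$ in the definitions of $a$, $R$, $\rho$ and $\tau$. We also put $\pi_a=\sigma(a+\log(mW))$.

**Lemma 10** *Suppose that $Wd\to0$ in $P_*$ probability. Let $m$ be any sequence of sample sizes, and let $u$ be random with $\|u\|=o_P(1)$. Fix $A<\infty$ and $|\mu|\le1/(2K)$. Then uniformly in $|a|\le A$,*

$$R_0(a,\mu\omega)-R_0(a,u)\le e^a\big(K^2\mu^2-\mu E_*[T\pi_a]\big)+o_P(1).\tag{15}$$

**Proof:** Take $H$ and $U$ as defined for $n=1$. Both are $o_P(1)$ by (11) and Lemma 7. The lower bounds in (8) give

$$R_0(a,0)-R_0(a,u)\le e^a\sum_jW_j\min(1,|u'Z_j|)\le e^A\big(H+\|u\|(1+U)\big)=o_P(1).$$

The upper bound in (8) gives

$$R_0(a,\mu\omega)-R_0(a,0)\le e^a\sum_jW_j\varphi_{a,j},\qquad\varphi_a=(1-\pi_a)(e^{\mu T}-1).$$

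Here $E_*\varphi_a^2\le2$, and Lemma 5(a) gives $E_*\varphi_a\le K^2\mu^2-\mu E_*[T\pi_a]$.

It remains to show that $\sum_jW_j\varphi_{a,j}-E_*\varphi_a=o_P(1)$ uniformly in $a$. For any $\varepsilon>0$, the terms with $W_j\le\varepsilon$ have total variance at most $2\varepsilon$. The other terms have total absolute mean at most $(2P_*(W>\varepsilon))^{1/2}\to0$. This gives convergence for each $a$. Uniformity follows because the difference is Lipschitz in $a$ with constant $\sum_jW_j|e^{\mu T_j}-1|+\sqrt2=O_P(1)$. $\square$

For $r\ge0$, let $\mathcal S(n,r)$ be the set of rare samples that have at most $n$ points, have average $\bar x$, and satisfy

$$\max_i\,(x_i-\bar x)'\beta_*\le rs.$$

Thus no rare case scores more than $r$ standard deviations of $F_*$ above the average. The spread in all other directions is unrestricted. The value of $r$ may vary along the sequence. When $n=1$ the only sample is $\{\bar x\}$, and we take $r=0$.

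**Theorem 11** *Consider a sequence of $K$-regular problems with $s\ge s_0>0$, for example with $F_0$ log-concave and $\bar x$ interior to its support. The following are equivalent.*

*(A) For every sequence of samples from $\mathcal S(n,r)$, $\|\Sigma_*^{1/2}(\hat\beta-\beta_*)\|\to0$ in probability.*

*(B) For every such sequence, $\|\hat\theta\|\to0$ in probability.*

*(C) Both of these conditions hold:*

$$(n+d)\,w(X)/N\to0\quad\text{in }P_*\text{ probability},\tag{16}$$

$$n\,e^{D+r(s-\varepsilon)}/N\to0\quad\text{for every }\varepsilon>0.\tag{17}$$

**Proof:** Clearly (B) implies (A).

*(C) implies (B).* Assume (16), and take samples of size $m$ from $\mathcal S(n,r)$. By (11), $\rho\to0$. By Lemma 5(b), $\lambda\ge c$. So $P(G)\to1$, and $H$ and $\|g\|$ are $o_P(1)$. Also $\pi_a\le\min(1,e^anW)$, so $E_*[T\pi_a]\to0$ uniformly over bounded $a$.

Fix $0<\mu\le\min(s_0,1/(2K))$. Then $R_1(0,-\mu\omega)\le me^{r(s-\mu)}/M$, and $R_0(\hat\theta)\le R(0,-\mu\omega)$. Combining (12) with (15) for $a=0$ and $u=0$ gives

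$$\lambda h(\hat\theta)\le K^2\mu^2+me^{r(s-\mu)}/M+o_P(1).\tag{18}$$

Under (17) the middle term vanishes in the limit. Since $\mu$ can be arbitrarily small, (B) follows.

*(A) implies (16).* Lemma 9 gives $Wd\to0$ in $P_*$ probability. Suppose that $nW$ does not also tend to zero. Then along a subsequence $E_*\min(1,nW)\ge\delta$, where we may take $\delta>0$ as small as we like. Let $m\le n$ be the least integer with $E_*\min(1,mW)\ge\delta$. Since $E_*\min(1,W)\to0$, eventually $E_*\min(1,mW)\le2\delta$. Take the sample consisting of $m$ copies of $\bar x$.

Because $P_*(T\ge0)\ge c_1$, we have $c_1\min(1,m/M)\le2\delta$. For small $\delta$ this gives $\tau\le m/M\le2\delta/c_1<1$. By (11), $\rho\le2\sqrt{2\delta}+o(1)$. So Theorem 8 lets us fix $\delta$ small enough that eventually $P(\|\hat\theta\|\le1)\ge1/2$.

Let $|a|\le1$, and let $\pi_a^0\le\sigma(1)$ be the value of $\pi_a$ at $T=0$. Direct calculation gives

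$$\pi_a-\pi_a^0=\pi_a(1-\pi_a^0)(1-e^{-sT}),$$

which has the sign of $T$. Using $E_*T=0$ and $s\ge s_0$,

$$E_*[T\pi_a]=E_*[T(\pi_a-\pi_a^0)]\ge c\,E_*[\pi_a;T\ge c_1]\ge c\,c_1E_*\pi_a\ge\frac{c\,c_1\delta}{1+e}.$$

The second inequality holds because $\pi_a$ increases with $T$. The third holds because $\pi_a\ge\min(1,mW)/(1+e)$.

By (A), we may use (15) with $u=\hat u$. For a small fixed $\mu>0$ it shows that $R_0(\hat a,\mu\omega)<R_0(\hat\theta)$ with probability at least $1/2-o(1)$. For this sample $R_1$ does not depend on $u$, so this contradicts the minimality of $\hat\theta$.

*(A) implies (17).* We now know that (16) holds. By Lemma 5(b), it implies $ne^{c_1s}/M\to0$. Suppose that $ne^{r(s-\varepsilon)}/M\ge\delta>0$ along a subsequence. We may decrease $\varepsilon$ so that $\varepsilon\le\min(s_0/2,1/(2K))$. Eventually $r>c_1$, and hence $n\ge2$.

Let $m=2\lfloor n/2\rfloor$, and choose $r_1\in[c_1,r]$ with $me^{r_1(s-\varepsilon)}/M=\delta/2$. Place $m/2$ rare cases at each of the points $\bar x\pm r_1\Sigma_*^{1/2}\omega$. Then

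$$R_1(a,u)=\frac12\log\Big(1+\frac\delta2e^{a+r_1(\varepsilon+\omega'u)}\Big)+\frac12\log\Big(1+\frac mMe^{a-r_1(s+\omega'u)}\Big).$$

Inequality (18) used only (16). Applied with $r_1$ for $r$ and $\mu=\varepsilon$, it gives a constant $A$ such that $P(|\hat a|\le A)\to1$.

Fix $0<\mu\le\varepsilon$, and replace $\hat u$ by $-\mu\omega$ while keeping $\hat a$. By (A), $\omega'\hat u\ge-\mu/2$ with probability tending to one. For $|a|\le A$ and $\omega'u\ge-\varepsilon$, the first term of $R_1$ has derivative at least

$$\tfrac12c_1\,\sigma(\log(\delta/2)-A)=c$$

with respect to $\omega'u$. So the replacement lowers that term by at least $c\mu/2$. It raises the second term by at most $e^Am/M=o(1)$. By (15), it raises $R_0$ by at most $e^AK^2\mu^2+o_P(1)$. For small $\mu$ the total change is negative with probability tending to one. This again contradicts the minimality of $\hat\theta$. $\square$

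## 5. Illustration

For Gaussian $F_0$ we have $\beta_*=\Sigma_0^{-1}(\bar x-\mu_0)$, $\Sigma_*=\Sigma_0$ and $D=s^2/2$, and $T$ is standard normal under $F_*$. Let $y$ be the left side of (4), and let $\Phi$ be the standard normal distribution function. Then

$$P_*\big((n+d)W>\delta\big)=\Phi\big(-y-s^{-1}\log\delta\big),\qquad ne^{rs}/M\le e^{-s(y-r)}.$$

So for $s\ge s_0$ and bounded $r$, the single condition $y\to\infty$ is necessary and sufficient for (A) and (B).

Now take $F_0=N(0,I_d)$, with $n$ fixed and $d\to\infty$. Suppose that $\|\bar x\|^2=d/n+O(\sqrt d)$ and that $r$ is bounded. Both hold in probability when the rare cases are drawn from $N(\mu_1,I_d)$ with $\|\mu_1\|$ bounded, the second because the differences $x_i-\bar x$ are independent of $\bar x$. The criterion becomes

$$\frac{\log N-d/(2n)}{\sqrt d}\to\infty.$$

With $d=500$ predictors and $n=10$ rare cases, the leading factor $e^{d/(2n)}$ is already about $7\times10^{10}$. The sampling noise in $\bar x$ is enough to produce this requirement, even when the two classes have the same distribution.

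## 6. Discussion

### 6.1 Where the Factor $n+d$ Comes From

The proofs point to two mechanisms. The limiting fit gives a common case the odds $nW$. The logistic function is close to an exponential only when those odds are small, and this accounts for $n$. The factor $d$ comes from overfitting. The score of one common case can be lowered by one unit through a change in $u$ of squared length about $1/d$, and this is worthwhile once the weight $W$ of that case reaches about $1/d$.

The class ratio $N/n$ is therefore not an adequate measure of imbalance for this purpose. The relevant comparison is between $N/(n+d)$ and the upper quantiles of $w$ under $F_*$.

### 6.2 Scope

Theorem 8 allows discrete predictors. Theorem 11 as proved does not, because Definition 2 asks for densities. We have not tried to optimize the constants in Theorem 8.

The necessity in Theorem 11 concerns the whole class $\mathcal S(n,r)$. This matches the main message of Owen's theorem, that neither the number nor the arrangement of the rare cases affects the slope once $\bar x$ is given. One particular sample can still produce a slope near $\beta_*$ when (C) fails. This happens, for instance, when $n$ and $N$ are both large and the rare cases are themselves drawn from $F_*$.
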